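# Practical stabilization of a class of quantized Lipschitz systems: time-invariant static feedback for any delay and any density

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider single-input plants controlled through a logarithmic quantizer with hysteresis and a known constant delay. De Persis and Mazenc obtained semi-global practical stability by static feedback under a delay bound that shrinks as the quantizer becomes coarser. We remove the bound for plants with a globally Lipschitz $C^1$ drift, a constant input vector, a stabilizable linearization, and a delay-free stabilizer whose Lyapunov function satisfies a cone condition (automatic for quadratic functions). This class contains the pendulum and all stabilizable linear plants with nonzero input vector. The feedback is a time-invariant $C^1$ function of one delayed state. After the first delay interval, each solution is outside the target ball only within one time interval of uniformly bounded length. No uniform bound is given on when this interval begins.

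## 1 Introduction

A quantized controller can apply only finitely many input values, and when these travel over a channel they reach the plant late. Elia and Mitter [2] identified logarithmic spacing of the values as the natural one for linear plants, and measured it by a density. Ceragioli and De Persis [3] showed that, without delay, a nonlinear stabilizer can be redesigned to suit any density. The hysteresis of [4] rules out chattering.

Quantization and delay were treated together by Liberzon [5], through a small-gain argument, and by De Persis and Mazenc [1], who built on the functionals of [6]. The main result of [1] gives semi-global practical stability of

$$\dot x(t)=f(x(t))+g(x(t))\,\Psi(z(x(t-\tau)))\tag{1}$$

under three assumptions, one of which limits the delay. For $\dot x=ax+u$ with $a>0$, these assumptions force $a\tau\le 5\rho/16$, where $\rho\in(0,1)$ is the density parameter (see Section 3.2).

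Long delays are usually handled by richer controllers. Predictors [7, 8] and sequential predictors [9] store past inputs or run a model of the plant. Koudohode and Bekiaris-Liberis combine a predictor with a zooming quantizer of sufficiently small error-to-range ratio, for linear plants [10] and globally Lipschitz plants [11]. Act-and-wait control [12] uses a clock. The relay designs of [13, 14] require a delay that is short compared with the unstable time constants.

The closest result we know for the structure (1) is due to Sieber [15]. He showed that a suitably shaped switching surface can stabilize a saddle to a periodic orbit under an arbitrarily long delay. That result concerns solutions near the orbit, whereas the problem of [1] concerns all initial functions in a prescribed ball.

We show here that, for the class described in the abstract, the problem of [1] is solvable for every delay and every density. The loop (1), the quantizer and the notion of stability are those of [1], and only $z$ is designed differently. The feedback first drives the state outward, to a region that it must cross in an orderly way. There it starts short pulses, which regenerate themselves through the delay and serve as a clock. This clock is used to steer the state back.

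The construction borrows the waiting periods of [12], the prediction along the closed-loop flow of [16], and the classical idea of a recirculating delay-line memory. It is an existence proof, and the number of quantization levels it needs is very large.

Section 2 formulates the problem. Section 3 contains the assumptions, the main result and two examples. The proof occupies Section 4 and the Appendix, and Section 5 concludes.

**Notation, definitions**

- $|\cdot|$ is the Euclidean or induced norm, $\|\cdot\|_c$ the supremum norm, and $B_r$ the closed ball of radius $r$ about the origin.
- $r^+=\max\{r,0\}$ for a real number $r$, and $L_gV=\nabla V\cdot g$.
- A *shell* is a set $\{r'\le|x|\le r''\}$.
- Statements about inputs and derivatives hold almost everywhere.

## 2 Problem formulation

### 2.1 Quantizers

Fix $\delta\in(0,1)$ and put $\rho=(1-\delta)/(1+\delta)$. Given $u_0>0$ and an integer $j\ge1$, the quantizer $\Psi$ of [1] has the outputs

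$$0,\qquad \pm\rho^iu_0,\qquad \pm\rho^iu_0/(1+\delta),\qquad 0\le i\le j .$$

A nonzero output $c$ is held while the argument $v$ lies strictly between $c/(1+\delta)$ and $c/(1-\delta)$. The output $0$ is held while $|v|<\rho^ju_0/(1+\delta)$. When $v$ reaches an end of the holding interval, the output moves to the adjacent value on that side. Initially, $v$ lies in the closure of the holding interval.

We call $0$ and the numbers $\pm\rho^i$, $i\in\mathbb Z$, *levels*, and put $\mathcal L_k=\{0\}\cup\{\pm\rho^i:|i|\le k\}$.

**Lemma 1.** *Let $u_0=(1+\delta)\rho^{-k}$ and $j=2k$. If $v$ is continuous and $|v|\le\rho^{-k}$, then $u=\Psi(v)$ switches finitely often on bounded intervals. At all other times,*

$$v\le c\ \Rightarrow\ u\le c,\qquad v\ge c\ \Rightarrow\ u\ge c\qquad(c\in\mathcal L_k).\tag{2}$$

**Proof.** After a switch, $v$ is interior to the new holding interval. There are finitely many thresholds, so uniform continuity gives the first claim. The holding interval of an output in $\mathcal L_k$ contains that output and no other point of $\mathcal L_k$. The holding interval of any other output contains that output and no point of $\mathcal L_k$. This gives (2). ∎

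### 2.2 Quantized time-delay systems

We allow a measurable disturbance $d$ and study

$$\dot x(t)=f(x(t))+g\,u(t)+d(t),\qquad u(t)=\Psi(z(x(t-\tau))),\tag{3}$$

with initial function $\varphi\in C^1([-2\tau,0],\mathbb R^n)$. If $f$ is globally Lipschitz, $z$ is continuous and $|z|\le\rho^{-k}$, Lemma 1 and the method of steps give a solution for all $t\ge0$, without chattering.

Only property (2) of the quantizer will be needed. A *$k$-solution* is a solution of the first equation in (3) whose measurable input satisfies (2) with $v(t)=z(x(t-\tau))$. A $k$-solution on a bounded interval can always be prolonged, by taking $u=v$ and $d=0$.

### 2.3 Problem formulation

**Definition 1** ([1]). The plant is *semi-globally practically stabilizable by quantized feedback* if, for all $R>\varepsilon>0$, there are $z$, $u_0$ and $j$ such that every solution of (3) with $d=0$ and $\|\varphi\|_c\le R$ lies in $B_\varepsilon$ from some finite time on.

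## 3 Standing assumptions and main result

### 3.1 Basic assumptions

**(H1)** $f$ is $C^1$, $f(0)=0$ and $|Df|\le L$ on $\mathbb R^n$. The vector $g$ is constant and nonzero.

**(H2)** There are a positive definite, proper $C^1$ function $V$ and a locally Lipschitz function $\zeta$, with $\zeta(0)=0$, such that $\nabla V\cdot(f+g\zeta)<0$ for $x\ne0$. Moreover, $L_gV\ge0$ on some open cone containing $g$.

**(H3)** The pair $(A,g)$, with $A=Df(0)$, is stabilizable.

None of these assumptions involves $\tau$ or $\delta$.

### 3.2 Comments on the assumptions

- *Quadratic functions.* If $V=x^\top Px$, then $L_gV=2g^\top Px$ is linear and positive at $x=g$. The cone condition is then automatic.

- *Backstepping.* Let $\dot w=F(w,y)$, $\dot y=F_0(w,y)+u$ be smooth. Suppose a smooth virtual control $y=\alpha(w)$, with $|\alpha(w)|\le\Lambda|w|$, globally stabilizes the first equation, with smooth Lyapunov function $V_0$. The usual choice $V=V_0+\frac12(y-\alpha)^2$ gives (H2), because $L_gV=y-\alpha(w)$.

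- *Some growth restriction is necessary.* The plant $\dot x=x^3+u$ satisfies (H2) and (H3). If $\varphi=0$ on $[-2\tau,-\tau/2]$, the input on $[0,\tau/2]$ is a constant independent of $\varphi(0)$. When $R^2\tau>1$, one of the choices $\varphi(0)=\pm R$ gives a finite escape time, whatever $z$ is.

- *The delay bound in [1].* Consider $\dot x=ax+u$ with $a>0$, and any $V,W,z$ satisfying (A1) and (A2) of [1]. By (A1), $z'(0)<0$ and $0<W\le(1-\delta)V'|z|$ for $x>0$. In (A2), take $\lambda_1=1$ and let $\xi$ approach the function equal to $0$ on $[0,\tau)$ and to $x$ on $[\tau,2\tau]$. For small $x>0$ this gives $(1+\delta)a\tau V'x|z'|\le\frac5{16}W$. Letting $x\to0$ yields $a\tau\le5\rho/16$.

### 3.3 Main result

**Proposition 1.** *Assume (H1)–(H3). Let $\tau>0$, $\delta\in(0,1)$ and $R>\varepsilon>0$ be arbitrary. There exist a compactly supported $C^1$ function $z$ vanishing near the origin, parameters $u_0$ and $j$, and positive constants $T,\bar R,r_0,d_0$ such that every solution of (3) with $\|\varphi\|_c\le R$ and $|d|\le d_0$ has the following properties.*

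1. *$|x(t)|\le\bar R$ for all $t\ge0$.*
2. *The set $\{t\ge\tau:|x(t)|>\varepsilon\}$ is contained in an interval of length $T$.*
3. *If $\|\varphi\|_c\le r_0$, then $|x(t)|\le\varepsilon$ for all $t\ge0$.*

*In particular, the plant is semi-globally practically stabilizable by quantized feedback for every delay and every density.*

**Remark 1.** The function $z$ depends on $\tau$, $\delta$, $R$ and $\varepsilon$. We do not bound the starting time of the interval in item 2, and Definition 1 does not ask for such a bound. Under its delay restriction, the argument of [1] does give a uniform entrance time, and it also allows non-Lipschitz $f$ and non-constant $g$.

### 3.4 Example 1

Consider $\dot x=Ax+Bu$ with $B\in\mathbb R^n\setminus\{0\}$. If $(A,B)$ is stabilizable, (H1)–(H3) hold with a quadratic $V$. Otherwise some uncontrollable mode does not decay. Hence, for each $\tau>0$ and $\delta\in(0,1)$, *Definition 1 holds if and only if $(A,B)$ is stabilizable*.

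### 3.5 Example 2

For the pendulum $\dot x_1=x_2$, $\dot x_2=-\sin x_1+u$, take, as in [1],

$$\zeta=\sin x_1-x_1-2x_2,\qquad V=\tfrac32x_1^2+x_1x_2+\tfrac12x_2^2 .$$

Then $\nabla V\cdot(f+g\zeta)=-|x|^2$, and (H1)–(H3) hold. The delay allowed in [1] is of order $(1-\delta)^2$ as $\delta\to1$. Proposition 1 covers all $(\delta,\tau)\in(0,1)\times(0,\infty)$.

## 4 Proof of Proposition 1

We construct a feedback that returns every sufficiently large solution to a small ball. This construction is used twice. A small copy, designed for the linearization, traps solutions near the origin. A large copy brings them into the trap.

### 4.1 A reset lemma

After a rotation and a dilation, $g$ is the last unit vector. Write $x=(w,y)$ with $y\in\mathbb R$; if $n=1$, read $|w|=0$. Choose $\Lambda\ge1$ so that $L_gV\ge0$ on $\{y>\Lambda|w|\}$, both for the function in (H2) and for a quadratic function that gives (H2) for $(A,g)$. Put

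$$\mathcal C=\{y>3\Lambda|w|\},\qquad\lambda=L+2,\qquad\sigma_0=\min\{\tau/4,\,1/(10\lambda)\}.$$

A *law* is a pair $(b,q)$ with these properties:

- $b$ is a step function on $[0,\infty)$ with finitely many jumps. Its values are nonnegative levels, and it vanishes near $0$ and near $\infty$.
- $q$ is $C^1$ with compact support in $\mathcal C$, and $b(|x|)=0$ near that support.

For small $\nu>0$, the law defines the feedback

$$z_\nu(x)=b_\nu(|x|)+q(x),$$

where $b_\nu$ is the convolution of $b$ with a standard mollifier supported in $[-\nu,\nu]$. Dividing $x$, $u$ and $d$ by a positive level maps laws to laws and preserves (H1)–(H3), with the same $L$, $\Lambda$ and $A$.

**Lemma 2.** *Assume (H1) and (H2), and let $r_*=\max\{4,(384/\sigma_0)^{1/5}\}$. Let $R\ge r_*$ and $\beta>0$. Let $(b^0,q^0)$ be a law bounded by $1$ and vanishing outside $B_1$. Then there are a law $(b,q)$, equal to $(b^0,q^0)$ on $B_{5/4}$, an integer $k$, and positive $T,\bar R,\nu_0,d_0$ such that the following hold for the $k$-solutions with feedback $z_\nu$, $\nu\le\nu_0$, and $|d|\le d_0$.*

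*(a) If $|x(t-\tau)|\le R$, then $|u(t)|\le3\rho^{-1}\max\{2,|x(t-\tau)|\}^6$.*

*(b) Suppose the equation holds on $[t_0-\tau,\infty)$ and*

$$|x|\le R\ \text{ on }[t_0-2\tau,t_0],\qquad|x(t_0)|\ge r_*.\tag{4}$$

*Then there is $t_1\in[t_0+2\tau,t_0+T]$ with $|x|\le\bar R$ on $[t_0,t_1]$ and $|x|\le\beta$ on $[t_1-2\tau,t_1]$.*

Sections 4.2–4.6 prove this lemma. We first construct $b$, from the inside out. We then choose a time step $h$, and finally a small parameter $\eta$ that determines $q$.

Throughout, $\nu\le1/10$, $|d|\le1$, and $\mathcal L_k$ contains every level used. By (2), if $q(x(t-\tau))=0$, then $u(t)$ lies between the least and greatest values of $b$ within distance $\nu$ of $|x(t-\tau)|$.

### 4.2 Escape from the initial ball

Let $b=b^0$ on $[0,3/2)$. On $[3/2,r_{0,0})$, let $b(r)$ be the least level not smaller than $2r^6$. The radius $r_{0,0}>R+1$ is chosen below. Whenever $|x(t-\tau)|\le r_{0,0}-1$, we have

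$$\begin{aligned}&-1\le u(t)\le3\rho^{-1}\max\{2,|x(t-\tau)|\}^6,\\&u(t)\ge|x(t-\tau)|^6\quad\text{if }|x(t-\tau)|\ge2.\end{aligned}\tag{5}$$

This proves (a).

Now let (4) hold. Lemma 5 in the Appendix shows that (5) forces $\frac d{dt}|x|\ge|x|\ge1$ after a bounded time, before which $|x|\le R_*$. Both bounds are independent of $r_{0,0}$. The lemma applies for as long as (5) holds, since the solution can be prolonged with the input $\max\{2,|x(t-\tau)|\}^6$.

Take $r_{0,0}-1>\max\{R_*,2/\kappa_0\}$, with $\kappa_0$ defined in the next subsection. The solution reaches the radius $r_{0,0}-1$ in bounded time, and we make the first such instant the time origin. Then (5) holds up to time $\tau$, so

$$|x(t)|<r_{0,0}-1\quad(t<0),\qquad|x(t)|>r_{0,0}+1\quad(\kappa_0\le t\le\tau).\tag{6}$$

### 4.3 An approximate clock

We turn the single crossing (6) into crossings spread over a whole delay interval.

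Put $\mu=1/(100\Lambda)$. Fix an integer $N\ge10$ such that $\sigma=\tau/N$ satisfies $2\sigma\le\sigma_0$ and $e^{8L\sigma}-1\le\mu$. Let $\phi^K_s$ be the flow of $f+Kg$. For $K\ge0$ and $|s|\le8\sigma$, Gronwall's inequality gives

$$|\phi^K_s(\xi)-\xi-Ksg|\le\mu(|\xi|+K|s|),\qquad|D\phi^K_s-\mathrm{Id}|\le\mu.\tag{7}$$

Set $X_K(s)=\phi^K_{s^+}(0)$. By (7), $\frac d{ds}|X_K(s)|\ge K/2$ for $0<s\le8\sigma$.

Let $\bar m=N-3$. Order the pairs $(m,i)$ with $0\le i\le m\le\bar m$ lexicographically, and append the pair $(\bar m+1,0)$. Put

$$\theta_{m,i}=m\tau+i\sigma,\qquad\kappa_m=10^{m-\bar m-1}\mu\sigma,\qquad\ell_{m,i}=\begin{cases}\sigma,&i<m,\\3\sigma,&i=m.\end{cases}$$

We define increasing radii $r_{m,i}$ and levels $K_{m,i}$ in this order, and let $b=K_{m,i}$ from $r_{m,i}$ to the next radius.

At the pair $(m,i)$ with $m\le\bar m$, let $K^-$ be the maximum of $b$ below $r_{m,i}$, and let $\hat r$ be the largest radius defined so far. Put

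$$E_{m,i}=e^{L\tau}\big(r_{m,i}+\tau(K^-+1)\big).$$

Choose a level $K=K_{m,i}$ with $\kappa_mK\ge10(E_{m,i}+\hat r+\tau+1)$. For those of the following pairs that belong to our list, set

$$r_{m+1,i}=|X_K(5\kappa_m)|,\qquad r_{m+1,m+1}=|X_K(\sigma)|\quad\text{if }i=m.$$

Beyond $r_{\bar m+1,0}$ we let $b=0$, except on shells introduced in Section 4.5. The support of $q-q^0$ will lie beyond $r_{\bar m+1,0}+1$.

We claim that, for $0\le i\le m\le\bar m$,

$$\begin{aligned}&|x(t)|<r_{m,i}-1&&\text{for }t\le\theta_{m,i}-\kappa_m,\\&|x(t)|>r_{m,i}+1&&\text{for }\kappa_m\le t-\theta_{m,i}\le\ell_{m,i}-\kappa_m.\end{aligned}\tag{8}$$

For $m=0$ this follows from (6). Suppose it holds in row $m$. Fix $i$ and drop the indices.

The first line of (8) gives $|x|\le E$ up to time $\theta+\tau-\kappa$. Moreover, up to time $\theta+\ell-\kappa$ the state is more than one unit below the next radius. For $i<m$ this is (8) for $(m,i+1)$. For $i=m$ it follows from $E_{m,0}<r_{m+1,0}-1$ and $\theta+3\sigma\le(m+1)\tau$.

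Write $s=t-\theta-\tau$. We obtain $-1\le u\le K$ for $s\le\ell-\kappa$, and $u=K$ for $\kappa\le s\le\ell-\kappa$. Gronwall's inequality, started at $s=-\kappa$, gives

$$|x(\theta+\tau+s)-X_K(s)|\le(E+\kappa K+2\kappa+3\sigma)e^{3L\sigma}\le2\kappa K\qquad(s\le\ell-\kappa).\tag{9}$$

Let $m<\bar m$. Since $|X_K|$ grows at rate at least $K/2$ and $\kappa_{m+1}=10\kappa$, (9) proves (8) for $(m+1,i)$.

When $i=m$, it also proves (8) for $(m+1,m+1)$ up to $s=3\sigma-\kappa$. At that time $y\ge2.9K\sigma$. The input remains at least $-1$ up to $s=4\sigma-10\kappa$, because it comes from states bounded by $E_{m,0}$. Lemma 4(a) therefore keeps $|x|\ge2K\sigma>r_{m+1,m+1}+1$ until then.

This completes the induction. Estimate (9) also holds in row $\bar m$.

### 4.4 Gates and chains of pulses

A *gate* is a set $G=\{(w,\gamma(w)):w\in O\}\subset\mathcal C$, with $\gamma\in C^1(\mathbb R^{n-1})$ and $O$ compact. It comes with a compact set $O'\subset\operatorname{int}O$ and a level $K$ such that the derivative of $y-\gamma(w)$ along $f+Kg$ is positive on $G$.

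A *program* for a gate $G_a$ is a finite list of locally Lipschitz functions $I_{a,m}:\mathbb R^n\to\mathbb R$, $3\le m\le m_a$. We put $I_{a,1}=I_{a,2}=I_{a,m_a+1}=0$.

Given $\eta>0$, a solution crosses $G_a$ *cleanly* at time $t_a$ if $x(t_a)$ lies on the graph over $O'$ and $u=K$ on $J_a=[t_a,t_a+\sqrt\eta]$. The intervals $J_a+m\tau$, $0\le m\le m_a+1$, are called *active*, and they form the *chain* of $G_a$. We write $x_m^-$ and $x_m^+$ for the states at the beginning and end of $J_a+m\tau$.

The next lemma says that one clean crossing makes a static feedback execute the whole program. It is proved in the Appendix.

**Lemma 3.** *Let $(b,q^0)$ be a law that vanishes near finitely many disjoint gates, each with a program. Let $S$ be a compact set disjoint from the gates. For every small positive level $\eta$ there is a law $(b,q)$ with the following properties.*

*The function $q-q^0$ is supported in layers of thickness $O(\eta)$ just above the gates, and in a fixed compact set that may be placed outside any prescribed ball.*

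*Let $G_a$ be crossed cleanly, and let $1\le m\le m_a+1$. Suppose that $x_l^-$ and $x_l^-+I_{a,l}(x^+_{l-1})g$ lie in $S$ for $1\le l\le m$. Then $x=O(1)$ on $J_a+m\tau$, and*

$$x_m^+=x_m^-+I_{a,m}(x_{m-1}^+)\,g+o(1).\tag{10}$$

*For $m=m_a+1$, the integral of $|u|$ over $J_a+m\tau$ is $o(1)$. These estimates hold as $\eta\to0$, uniformly over $k$-solutions, small $\nu$ and $|d|\le\eta$.*

We now place the first gates. For $i\in\{0,2,3,\dots,N-4\}$ and $K=K_{\bar m,i}$, take

$$G_i=\{y=K\sigma/2,\ |w|\le K\sigma/(10\Lambda)\},\qquad O'=\{|w|\le K\sigma/(20\Lambda)\}.$$

By (7) and (9), $|x-Ks^+g|\le2\mu K\sigma$ for $s\le\sigma-\kappa$, where $\kappa=\kappa_{\bar m}$. Also $\dot y\ge K/2$ for $\kappa\le s\le\sigma-\kappa$. Thus $G_i$ is crossed cleanly, at a time with $|s-\sigma/2|\le\sigma/50$.

The solution does not return to $G_i$ during this stage. At $s=\sigma-\kappa$ we have $y\ge0.9K\sigma$, and Lemma 4(a) keeps $|x|>0.6K\sigma$ for a further time $11\kappa$. After that, (9) for the next level $K'$ gives $|x|\ge3\kappa K'>K\sigma$.

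The same estimates keep $|x|>r_{\bar m+1,0}+1$ from time $(\bar m+1)\tau+10\kappa$ to time $(\bar m+2)\tau+10\kappa$. At the latter time the input due to $b$ has ceased, and $|x|\ge K_{\bar m,\bar m}\sigma$. Every input used in this argument comes from a state before the first gate.

We shall repeatedly use the inequality $\big|\frac d{dt}|x|\big|\le L|x|+|u|+1$. Given a bound on the input, states in a compact set far enough from the origin remain, for a time $4\tau$, in a shell lying well beyond everything constructed earlier. We call such a shell *fresh*.

Take $K_{\bar m,\bar m}$ large enough that the state now enters a fresh shell. Move the time origin to the crossing of $G_0$. For $i\ge2$, the chain of $G_i$ starts within $\sigma/25$ of $i\sigma$. We call it *auxiliary chain $i$*.

### 4.5 An exact clock

Let $h>0$ be such that $\sigma/h$ is an integer. We create *exact chains* whose starting times modulo $\tau$, or *phases*, are $0,h,\dots,\tau-h$. The chain of $G_0$ is the first.

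We first describe an ideal motion, which starts from the true state at time $\tau$. In this motion $d=0$, the input is $b(|x(t-\tau)|)$, and each chain produces the jumps (10) instantaneously and without error. Every program entry not specified below is zero.

Put $T_i=3\tau+i(4\tau+\sigma)$. Round $i$, for $0\le i\le N-1$, starts at $T_i$. At that time the exact chains have phases $0,h,\dots,i\sigma$, and the state has spent at least a time $\tau$ in a fresh shell where $b=0$. The round has four steps.

**Step 1.** At $T_i$, the chain of phase $i\sigma$ makes a large constant jump into a fresh shell. The state stays there until $T_i+\tau$, with zero input. Let $W$ be the outer radius of this shell. Put $Y=10\Lambda(W+2)$, choose a positive level $K\ge4LY$, and set $b=K$ within distance $2$ of the shell.

**Step 2.** At $T_i+\tau$, the same chain uses the entry $I(x)=Y-g^\top\phi^0_\tau(x)$. The state becomes $(w,Y)$ with $|w|\le W$. The input equals $K$ during the next delay interval.

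**Step 3.** Let $\Sigma=\{|w|\le W+2,\ y=Y\}$. Introduce the gates

$$\phi^K_{lh}(\Sigma),\qquad1\le l\le\sigma/h,$$

omitting the last one when $i=N-1$. The sets $O'$ correspond to $|w|\le W+1$ in $\Sigma$.

These are indeed disjoint gates. By (7), the sets $\phi^K_s(\Sigma)$, $0\le s\le7\sigma$, lie in $\mathcal C$ and beyond the region where $b=K$, and $|f|\le K/2$ on them. They are pairwise disjoint, because $\dot y\ge K/2$. The second estimate in (7) shows that each lies on a $C^1$ graph of slope at most $2\mu$, which $f+Kg$ crosses upward.

The state crosses these gates at the times $T_i+\tau+lh$, whatever $w$ is.

**Step 4.** A large constant jump ends this passage before the state can turn back. For $i\le N-6$, it is made by auxiliary chain $i+2$, about $2\sigma$ after Step 2, and is the last entry of that chain's program. For $i\ge N-5$, it is made by the exact chain of phase $\sigma$, a time $(N+1-i)\sigma\in[2\sigma,6\sigma]$ after Step 2. The state then stays in a fresh shell, with $b=0$, until $T_{i+1}$.

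For $i<N-1$, the chain of phase $(i+1)\sigma$ starts at $T_{i+1}-3\tau$, so it can make the first jump of the next round. After round $N-1$, all phases are present and the definition of $b$ is complete. Neither $b$, nor the shells, nor the compact sets swept out in Step 3 depend on $h$.

We now compare the true and ideal motions, for fixed $h$. Auxiliary chain $i+1$, if present, has finished before round $i$. Hence the crossing and jump times of distinct chains are separated by at least $\min\{h,\sigma/2\}$. At each jump time, including those with a zero entry, the ideal states before and after the jump are off the gates. The distance is uniformly positive, since the state at time $\tau$ and the auxiliary phases range over compact sets. Let $S$ contain a compact neighborhood of these states that misses the gates.

Proceed by induction over the finitely many crossing and jump times.

- Between active intervals, the true and ideal inputs are the same constant, because the delayed states lie where $z_\nu$ is locally constant. Continuous dependence preserves an $o(1)$ error.
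- At a gate, transversality gives a single clean crossing within $o(1)$ of the ideal time.
- On a later active interval, Lemma 3 reproduces the ideal jump up to $o(1)$. On the last interval of a chain the state moves by only $o(1)$, so no further pulse follows.

Thus, up to time $T_N$ and outside the active intervals, the true motion is within $o(1)$ of the ideal one, with the jump times matched up to $o(1)$.

### 4.6 Return to the origin

The time $T_N$ is a multiple of $\tau$. Make it the time origin. A programmed jump is now available at every time $lh\ge0$. On $[-\tau,0)$ the ideal motion is $\phi^0_{t+\tau}(\xi)$, where $\xi$ lies in a compact set $\Xi$ independent of $h$.

Let $\pi(w,y)=(w,0)$, and let $\Omega$ be a sublevel set of $V$ containing $\pi\phi^0_\tau(\Xi)$. Put

$$\hat\zeta(x)=\zeta(x)-c\,(y-\Lambda|w|)^+,\qquad c>0,$$

and let $\Phi_t$ be the flow of $f+g\hat\zeta$. By (H2), $\Omega$ is forward invariant and $\Phi_t\to0$ uniformly on $\Omega$.

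On $\Omega$ we have $|f+g\zeta|\le C|x|$. At points of $\Omega$ where $y>2\Lambda|w|$, it follows that

$$\tfrac d{dt}(y-2\Lambda|w|)\le2C(1+2\Lambda)y-cy/2 .$$

Choose $c$ so that this is negative. Then $\Omega'=\Omega\cap\{y\le2\Lambda|w|\}$ is forward invariant. It is disjoint from $\mathcal C$, so it has a compact neighborhood, independent of $h$, that misses the gates and the support of $q^0$. Add this neighborhood to $S$.

Decrease $\beta$ so that the law vanishes on $B_{2\beta}$, and put $\beta'=\beta e^{-2L\tau}/4$. Choose a multiple $T'\ge2\tau$ of $\tau$ such that $|\Phi_t|\le\beta'$ on $\Omega$ for $t\ge T'-\tau$. Define

$$v(t,x)=\begin{cases}\hat\zeta\big(\Phi_t(\pi\phi^0_{\tau-t}(x))\big),&0\le t<\tau,\\ \hat\zeta(\Phi_\tau(x)),&t\ge\tau.\end{cases}$$

The second line is the pseudo-predictor of [16], used here only over a finite horizon.

Let $\psi$ be a triangular wave with slopes $\pm\Gamma$ and $\psi(0)=0$. Define $X(t)=\phi^0_{t+\tau}(\xi)$ on $[-\tau,0)$, $X(0)=\pi\phi^0_\tau(\xi)$, and

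$$\dot X(t)=f(X(t))+g\big[v(t,X(t-\tau))+\dot\psi(t)\big],\qquad0\le t\le T'.\tag{11}$$

For $\psi=0$ the solution is $\Phi_t(X(0))$. Gronwall's inequality, applied to $X-g\psi$, gives

$$|X(t)-\Phi_t(X(0))|\le C\|\psi\|_c$$

for small $\|\psi\|_c$, with $C$ independent of $\Gamma$.

The wave prevents $X$ from lingering where $b$ jumps. Between consecutive corners of $\psi$ and multiples of $\tau$, we have $|\dot X|\ge\Gamma-C$, and $\dot X$ is Lipschitz with constant $C(1+\Gamma)$. For large $\Gamma$, therefore,

$$\tfrac{d^2}{dt^2}|X|^2=2|\dot X|^2+2X\cdot\ddot X\ge1$$

on each such piece. Fix $\Gamma$. Then take the period of $\psi$ so short that $X$ stays within $\beta'$ of $\Phi_t(X(0))$, and at a fixed positive distance from the complement of the chosen neighborhood of $\Omega'$.

A function whose second derivative is at least $1$ spends a time at most $2\sqrt{2\alpha}$ in any interval of length $\alpha$. Hence, uniformly in $\xi$ and for $0<\alpha\le1$,

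$$\operatorname{meas}\{t\in[0,T']:|X(t)|\text{ is within }\alpha\text{ of a jump of }b\}\le C\sqrt\alpha.\tag{12}$$

We complete the programs as follows. At each time $lh\in[0,T')$, use the entry

$$I(x)=h\,v(lh,x)+\psi(lh+h)-\psi(lh)-h\,b_h(|x|).\tag{13}$$

At time $0$, add the term $-g^\top\phi^0_\tau(x)$, which performs the projection $\pi$. The programs end with these entries. Take $q$ from Lemma 3, with its distant part outside a ball containing all the motions considered so far, and require $\nu\le h$.

Let $\mathcal E_m$ be the supremum of $|x-X|$ over the times in $[0,m\tau]$ outside the active intervals, with $\mathcal E_0=0$. Between two active intervals the state moves by $O(h)$. One delay later, the integral of $u$ over the corresponding gap is therefore cancelled, up to $o(1)$, by the last term of (13).

This cancellation can fail only if $|X|$ was within $\mathcal E_m+O(h)$ of a jump of $b$. By (12), such gaps contribute at most $C(\mathcal E_m+h)^{1/2}$. The other terms of (13) sum to the integral of the input in (11), with an error $O(\mathcal E_m+h)+o(1)$. Lemma 3 and Gronwall's inequality give

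$$\mathcal E_{m+1}\le C(\mathcal E_m+h)^{1/2}+o(1),\qquad0\le m<T'/\tau,$$

where $C$ is independent of $h$, $\eta$ and $\nu$.

These estimates are valid as long as the states outside the active intervals remain in the chosen neighborhood of $\Omega'$. Choose $h$ small, and then $\eta$ small. The errors are then too small for the state to leave that neighborhood, and all $\mathcal E_m\le\beta'$.

In particular, $|x|\le3\beta'$ on $[T'-\tau,T']$ outside the active intervals, and the feedback vanishes at these states. After $T'$, only the last interval of each chain remains. As long as $|x|\le\beta$, the input after $T'$ therefore has $L^1$ norm $o(1)$. Hence

$$|x|\le3\beta'e^{2L\tau}+o(1)\le\beta\qquad\text{on }[T',T'+2\tau].$$

All durations and state bounds above are uniform over the solutions satisfying (4). Taking $d_0=\eta$ proves Lemma 2. ∎

### 4.7 Practical convergence

Rescale by a positive level so that $\varepsilon\ge r_*$.

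Apply Lemma 2 to the linear plant $(A,g)$, with $R=r_*$, $\beta=1$ and the zero law. Denote the resulting law by $(b^1,q^1)$ and its disturbance bound by $d_1$. Let $R_1\ge r_*$ bound its support, its values and the constant $\bar R$. Choose a positive level $s$ such that

$$s(R_1+1)\le1,\qquad|f(s\xi)/s-A\xi|\le d_1/2\quad\text{for }|\xi|\le R_1+1.$$

Put $b^0=s\,b^1(\cdot/s)$ and $q^0=s\,q^1(\cdot/s)$. Apply Lemma 2 to the nonlinear plant with this law, with $\beta=s$, and with $R$ replaced by

$$R'=e^{L\tau}\big(R+\tau(1+3R^6/\rho)\big).$$

Let $z=z_\nu$ be the resulting feedback. Take $\nu$ small enough and $k$ large enough for both applications, and require $d_0\le sd_1/2$. Choose $u_0$ and $j$ by Lemma 1.

We first show that

$$t\ge\tau,\quad|x|\le s\ \text{ on }[t-2\tau,t]\qquad\Longrightarrow\qquad|x|\le1\ \text{ on }[t,\infty).\tag{14}$$

While $|x/s|\le R_1+1$, the function $x/s$ solves the linear problem with the law $(b^1,q^1)$ and a disturbance bounded by $d_1$. If its norm reaches $r_*$, Lemma 2(b) applies, by prolongation if necessary. It keeps the norm at most $R_1$ and returns $x/s$ to $B_1$ for a time $2\tau$. The argument can then be repeated. Each repetition lasts at least $2\tau$, so (14) follows.

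Now let $\|\varphi\|_c\le R$. By Lemma 2(a), $|x|\le R'$ on $[-2\tau,\tau]$. If $|x(t)|<r_*$ for all $t\ge\tau$, items 1 and 2 hold. Otherwise let $t_0$ be the first time $t\ge\tau$ with $|x(t)|\ge r_*$. Lemma 2(b) bounds the solution on $[t_0,t_1]$, where $t_1\le t_0+T$. By (14), $|x|\le1\le\varepsilon$ after $t_1$. This proves items 1 and 2.

Finally, $z$ vanishes near the origin. For small $r_0$ and $d_0$, a solution with $\|\varphi\|_c\le r_0$ has zero input and satisfies $|x|\le s$ on $[0,2\tau]$. Item 3 follows from (14). ∎

**Remark 2.** The proof uses only (2). It therefore also applies to the logarithmic quantizer without hysteresis, with $u_0=\rho^{-k}$ and $j=2k$, and to the loop with no quantizer.

## 5 Conclusion

Under (H1)–(H3), neither the length of the delay nor the coarseness of the quantizer prevents semi-global practical stabilization by time-invariant static feedback. In particular, the delay bounds in both examples of [1] can be removed. We leave open when the entrance time can be made uniform, whether one such feedback can serve a prescribed interval of delays, and whether the cone condition in (H2) is needed.

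## A Technical lemmas

If $u\ge-1$ and $|d|\le1$, the plant can be written as

$$\dot x=gu^++\omega,\qquad|\omega|\le\lambda\max\{1,|x|\}.\tag{15}$$

**Lemma 4.** *Let $0<\ell\le\sigma_0$, and let (15) hold on the intervals concerned.*

*(a) Suppose $|x(s)|\ge4$. Then $|x|\ge\frac34|x(s)|$ on $[s,s+\ell]$ if $y(s)\ge0$, and on $[s-\ell,s]$ if $y(s)\le0$.*

*(b) If $u\ge U$ on an interval of length $\ell$, then $\max\{1,|x|\}\ge U\ell/3$ somewhere on it.*

**Proof.** (a) Let $y(s)\ge0$. While $|x|\ge1$, the ratio $y/|x|$ has derivative at least $-\lambda$, so it remains at least $-1/10$. Hence $P=|(w,y^+)|$ satisfies $P\ge|x|/2$. Since $P$ is $1$-Lipschitz in $x$ and nondecreasing in $y$, we have $\dot P\ge-2\lambda P$. Thus $|x|\ge P\ge e^{-1/5}|x(s)|$, which also keeps $|x|>1$. For $y(s)\le0$, apply this to $t\mapsto-x(-t)$.

(b) Let $m$ be the maximum of $\max\{1,|x|\}$ on the interval. Integrating $\dot y$ gives $U\ell\le2m+\lambda\ell m\le3m$. ∎

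**Lemma 5.** *For every $R\ge r_*$ there are $T_*$ and $R_*$ with the following property. Suppose the plant equation holds on $[t_0-\tau,\infty)$ with $|d|\le1$, the input satisfies (5) there, and (4) holds. Then $|x|\le R_*$ up to time $t_0+T_*$, and $\frac d{dt}|x|\ge|x|\ge1$ afterwards.*

**Proof.** Let $M(t)$ be the maximum of $|x|$ on $[t_0-2\tau,t]$. Put

$$C_1=e^{\lambda\tau}\big(1+3(1+\tau)/\rho\big).$$

By (5) and Gronwall's inequality,

$$M(t+\tau)\le C_1M(t)^6\qquad(t\ge t_0).\tag{16}$$

This gives $R_*$ once $T_*$ is known. Choose $\Theta\ge384C_1$ so large that $\Delta_*=6\cdot4^6C_1/\Theta$ satisfies

$$\Delta_*\le\sigma_0,\qquad256C_1\Delta_*(\lambda+1)\le1.$$

A statement is said to hold *eventually* if it holds after $t_0$ plus a constant depending only on $R,L,\tau,\rho$.

Let $s\ge t_0$, $|x(s)|\ge4$ and $0<\ell\le\sigma_0$. Lemma 4 and (5) give

$$\max_{|t-s-\tau|\le\ell}\max\{1,|x(t)|\}\ge\ell\,|x(s)|^6/192.\tag{17}$$

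With $\ell=\sigma_0$, the choice of $r_*$ shows that $|x|$ doubles repeatedly, starting from $t_0$. Eventually, then, $M>\max\{R,\Theta\}$. Another use of (17) proves the following statement for $\Delta=\tau+\sigma_0$:

$$Q(\Delta):\qquad M(t+\Delta)\ge\Theta^2M(t)\quad\text{eventually}.$$

We need one more estimate. Suppose $0<\Delta\le\sigma_0$, $t-\Delta\ge t_0$ and $M(t-\Delta)\le M(t)/\Theta$. Then

$$y(t)\ge M(t)/2,\qquad M(t+\tau)\le C_1(\Delta+\Theta^{-5})M(t)^6.\tag{18}$$

Indeed, on $[t-\Delta,t]$ the state $x(s)$ is within $M(t)/5$ of $g\int_{t-\Delta}^su^+$. The maximum $M(t)$ is attained on this interval, so the integral reaches $4M(t)/5$. This gives the first inequality. The second follows like (16), by splitting the integral of the input at $t+\tau-\Delta$.

Put $\Delta_0=\Theta^{-3}$. We show that $Q(\Delta)$ implies $Q(\max\{\Delta-\Delta_0/2,\Delta_*\})$. For large $t$ there are two cases.

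*First case: $M(t-\Delta_0)>M(t)/\Theta$.* Then $M(t-\Delta_0+\Delta)\ge\Theta M(t)$. Apply (17), with $\ell=\Delta_0/2$, at a point where this maximum is attained. With (16), this gives

$$M(t+\tau+\Delta-\Delta_0/2)\ge\Theta^3M(t)^6/384\ge\Theta^2M(t+\tau).$$

*Second case: $M(t-\Delta_0)\le M(t)/\Theta$.* By (18), $M(t+\tau)\le2C_1\Theta^{-3}M(t)^6$ and $y(t)\ge M(t)/2$. Lemma 4(a) gives $|x|\ge M(t)/4$ on $[t,t+\Delta_*]$. By Lemma 4(b),

$$M(t+\tau+\Delta_*)\ge\Delta_*(M(t)/4)^6/3\ge\Theta^2M(t+\tau).$$

After finitely many steps we obtain $Q(\Delta_*)$. So (18) eventually holds at every $t$, with $\Delta=\Delta_*$. It gives

$$y(t)\ge|x(t)|/2,\qquad u(t+\tau)\ge(M(t)/2)^6\ge\frac{|x(t+\tau)|}{128C_1\Delta_*}.$$

Therefore, eventually, $\frac d{dt}|x|\ge u/2-\lambda|x|\ge|x|\ge1$. ∎

**Proof of Lemma 3.** The idea is to read the state by a very fast excursion along $g$. The excursion turns around in a distant zone, where the feedback produces the next jump and the next excursion.

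*Construction.* Cut off the program entries outside a neighborhood of $S$ and mollify them at scale $\eta$. Near $S$ this changes them by $O(\eta)$, and they have a common Lipschitz constant $\Gamma_0>0$.

Choose $D\ge2$ bounding their values, such that $B_{D-1}$ contains their supports, $S$, the gates, the support of the given law and the prescribed ball. Let $0<c_-\le c_+$ bound the derivatives of $y-\gamma(w)$ along $f+Kg$ on the gates.

Number the gates $1,\dots,\bar a$. To each pair $(a,m)$ with $1\le m\le m_a$, assign the *type* $p=a+(m-1)\bar a$. Let $P$ be the largest type, and put

$$U_p=\eta^{-p},\qquad H_p=20\Lambda D\,(2c_+/c_-)^p,\qquad Z_p=\{|w|\le D+1,\ |y-H_p|\le2D\}.$$

The numbers $U_p$ are levels. The zones $Z_p$ are disjoint subsets of $\mathcal C$. We define $q-q^0$ on three kinds of strips, with widths measured in $y$.

1. Just above $G_a$, place two adjacent strips of width $c_+H_a/U_a$. The lower has value $U_a$ and the upper $-U_a$.

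2. If $m<m_a$, place at the bottom of $Z_p$ two adjacent strips of width $\eta^{\bar a}H_{p+\bar a}$. The lower has value $-U_{p+\bar a}$ and the upper $U_{p+\bar a}$.

3. If $2\le m<m_a$, let $I=I_{a,m+1}$ and $y_i=-D+i\sqrt\eta$. For each $i\ge0$ with $y_i\le D$, place a strip of value $U_{p+\bar a}$ starting at height $H_p+y_i$, with width
$$\eta^{\bar a}\Big[\Gamma_0\sqrt\eta+\tfrac12\big(I(w,y_{i+1})-I(w,y_i)\big)\Big].$$
Starting at height $H_p+y_i+\sqrt\eta/2$, place a strip of value $-U_{p+\bar a}$ and width $\eta^{\bar a}\Gamma_0\sqrt\eta$.

Put $E=\eta^{P+2}$. In each strip, let the value pass to zero in a $C^1$ manner within distance $E$ of the edges. Multiply by cutoffs in $w$ that equal $1$ near $O'$ for the gates, and on $|w|\le D$ for the zones. Elsewhere put $q=q^0$. For small $\eta$ this defines a law, with $O(\eta^{-1/2})$ strips.

*Probes.* A *probe* of type $p$ and height $H$ is an input on two consecutive intervals, each of length $(H+o(1))/U_p$. It satisfies $|u|\le U_p$. Outside a set of measure $O(E)$, it equals $U_p$ on the first interval and $-U_p$ on the second. A *reversed probe* has the opposite signs. Both have net displacement $o(1)$.

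During a clean crossing of $G_a$, the function $y-\gamma(w)$ has derivative $c+o(1)$ for some $c\in[c_-,c_+]$. The input on $J_a+\tau$ is thus a probe of type $a$ and height $c_+H_a/c\in[H_a,H_{a+1}/2]$, and is otherwise zero.

Consider a probe of type $p$ starting at a point $(w_0,y^0)$ within $o(1)$ of $S$. Suppose its height is $H_p$ if $p>\bar a$, and lies in $[H_p,H_{p+1}/2]$ otherwise. It passes the bottom of $Z_p$ and does not reach $Z_{p+1}$.

Along this probe, $w$ changes by $O(\eta)$. On each of the two intervals, $y$ is within $O(U_pE)$ of a function of slope $\pm U_p(1+O(\eta))$. The same holds for each $y-\gamma(w)$. The widths in item 3 change by a relative amount $o(1)$.

It follows that a complete passage through a strip of width $\ell$ takes the time $\ell(1+o(1))/U_p+O(E)$, of which $O(E)$ is spent in its edges. Let $U'$ be the value of the strip. Where the cutoff equals $1$, (2) shows that this passage produces, one delay later, an input with integral

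$$\frac{U'\ell}{U_p}(1+o(1))+O(\eta^2).\tag{19}$$

For an incomplete passage, or where the cutoff is smaller, the same expression with $|U'|$ bounds the $L^1$ norm.

By (19), the gates and all zones of lower type contribute $o(1)$ in $L^1$. The given law does too, since it is bounded. If $m<m_a$, the zone $Z_p$ produces the following inputs, in this order.

- The upward passage through item 2 produces a reversed probe of type $p+\bar a$.
- If $m\ge2$, the strips of item 3 produce pulses within a time interval of length $O(1/U_p)$. Their total $L^1$ norm is $O(1)$. On each of the two passages their integrals telescope to $\frac12I(w_0,y^0)+o(1)$, since $I(w_0,-D)=0$. All partial sums are bounded by $3D/2+o(1)$.
- The downward passage through item 2 produces a probe of type $p+\bar a$ and height $H_{p+\bar a}$.

*Induction.* We claim that, for $1\le m\le m_a$, the input on $J_a+m\tau$ consists of the following parts:

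- a reversed probe, if $m\ge2$;
- pulses with integral $I_{a,m}(x^+_{m-1})+o(1)$, if $m\ge3$;
- a probe of type $a+(m-1)\bar a$;
- a remainder of $L^1$ norm $o(1)$.

This holds for $m=1$. When it holds for $m$, it gives boundedness and (10), because the drift contributes $O(\sqrt\eta)$. It also shows that the probe starts within $o(1)$ of $x_m^+$.

To pass to $m+1$, it remains to bound the feedback on the part of $J_a+m\tau$ outside the probe. During the reversed probe and the pulses, the state stays below all zones, so $|z_\nu|\le U_{\bar a}$. These parts last $O(\eta^{\bar a+1})$ and so contribute $O(\eta)$. At the remaining times, the state is within $o(1)$ of $S$, where the feedback is bounded independently of $\eta$. They contribute $O(\sqrt\eta)$. This proves the claim.

For $m=m_a$ the zone is empty, so only the remainder is present on the next interval. ∎
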